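# Minimax analysis of two-dimensional heterogeneous panel data models by counting group-cohort tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Panel regressions whose coefficients are constant on unknown blocks of individual-period cells include latent groups, structural breaks and cohorts as special cases. This paper determines, up to logarithmic factors, how accurately such a regression can be estimated in every class of block structures that is closed under deleting and repeating individuals and periods. We assume a fixed number of bounded regressors including an intercept, sub-Gaussian errors of scale $\sigma$, and coefficient differences of at most $b$, where $b\ge\sigma/\sqrt{NT}$. The minimax in-sample prediction error in an $N\times T$ panel is then
$$\max_{K\le N,\;M\le T}\ \min\Big\{\frac{b^2}{KM},\frac{\sigma^2}{NT}\Big\}\,h(K,M),$$
up to powers of $\log(NT)$ that do not depend on the class. Here $h(K,M)$ is the logarithm of the number of binary $K\times M$ tables that the class admits. If $b\le\sigma$ and this rate exceeds a constant multiple of $\sigma^2(1/N+1/T)$, the lower bound persists for two large blocks with known, separated coefficients. The upper bound rests on a covering theorem for arbitrary families of binary matrices, and its estimator is not computationally efficient. An example shows that, under weak heterogeneity, counting the structures of the full panel can overstate the risk by a power of the sample size.

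**Keywords:** Panel data, Two-dimensional heterogeneity, Group structure, Cohort structure, Minimax lower bound, Metric entropy.

## 1 Introduction

The coefficients of a panel regression often differ across individuals and change over time. Each individual-period cell supplies only one observation, so some cells must be pooled. One line of research pools individuals into latent groups (Bonhomme and Manresa, 2015; Su et al., 2016). Another pools periods between structural breaks (Bai, 2010). Okui and Wang (2021) combine the two by giving each group its own breaks.

Wang et al. (2021) go further and allow an arbitrary partition of the $N\times T$ cells into blocks. They show that the oracle estimator, which knows the partition, is a local minimizer of a doubly fused criterion when the blocks are large and separated. A statement about a local minimizer does not tell us what can be learned from the data. That depends on which partitions are regarded as possible. Their formulation thus raises a question about all block models at once: given a class of admissible partitions, what is the best attainable accuracy?

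Answers are known for particular classes. For $K$ groups crossed with $M$ common cohorts, Gao et al. (2016) obtain the rate $\sigma^2(KM+N\log K+T\log M)/(NT)$. Their matching lower bound requires $\log K\asymp\log M$ and a signal bound that is not too small. Klopp et al. (2019) treat a wider family of factorized matrices. Gao, van der Vaart and Zhou (2020) and Belitser and Nurushev (2019) give general upper bounds of the form "dimension plus logarithm of the number of structures", a principle surveyed by Gao and Ma (2021). Its sharpness has been checked model by model. General minimax theory expresses rates through metric entropy (Yang and Barron, 1999), but leaves that entropy to be computed for each class.

In this paper, we give one formula, valid up to logarithmic factors, for every class that is closed under deleting and repeating individuals and periods. We start from a device in the proofs of Wang et al. (2021), who cut a block structure into a table of groups by cohorts. We show that the minimax risk is determined by how many such tables the class admits. There are three main results.

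First, counting gives a lower bound for every such class. For a general parameter set this would be false, since an error-correcting code has many members and is still easy to decode. We show that any large family of tables has a subtable with many entries that cannot be predicted from the other entries. Repeating the rows and columns of that subtable produces a hard estimation problem.

Second, the bound can be attained. When the heterogeneity $b$ is below the noise level $\sigma$, only tables with at most $NTb^2/\sigma^2$ cells need to be counted. The proof uses a covering theorem: any family of binary matrices with few restrictions to each rectangle of a given area has small metric entropy. The classical packing lemma (Haussler, 1995) requires control of restrictions to arbitrary sets of cells. The higher-arity packing and completion results of Coregliano and Malliaris (2025a,b) and Chernikov and Towsner (2025) use product structure, but concern classes of bounded combinatorial dimension. To our knowledge, neither the covering theorem nor the general rate formula was known.

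Third, we evaluate the formula when the numbers of groups and cohorts in a subpanel grow polynomially with its size. Under weak heterogeneity, the resulting rate can be polynomially smaller than the usual counting bound.

Section 2 defines the model and the rate. Section 3 constructs the estimator, Section 4 states the theorems, and Section 5 gives examples. Section 6 concludes. All proofs are in the Appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\ell=\log(eNT)$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $e_1$ is the first unit vector. A *rectangle* is a product $I\times J$ of arbitrary sets of rows and columns. Positive constants $c,C$ may change from line to line. The symbol $\approx$ denotes equality up to constants and fixed powers of $\ell$.

## 2 The Model

We observe
$$y_{it}=x_{it}^\top\beta_{it}+\epsilon_{it},\qquad i\in[N],\ t\in[T],\tag{1}$$
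where $x_{it}\in\mathbb R^P$. The array $\beta=(\beta_{it})$ is constant on the blocks of an unknown partition of $[N]\times[T]$.

A *class* $\mathcal C$ specifies, for all $K,M\ge1$, a nonempty set $\mathcal C_{K,M}$ of partitions of $[K]\times[M]$. We call it *closed* if the following holds. For any partition in $\mathcal C_{K,M}$ and any nondecreasing maps $f_1:[K']\to[K]$ and $f_2:[M']\to[M]$, the nonempty preimages of its blocks under $(i,t)\mapsto(f_1(i),f_2(t))$ form a partition in $\mathcal C_{K',M'}$.

In words, we may delete an individual or a period, or place a copy next to it. A closed class restricts the configuration of groups and cohorts, but leaves their sizes free. It need not be invariant under permutations, so structural break models are included. The class may depend on $(N,T)$, and the number of blocks need not be bounded.

A *table* is a binary matrix that is constant on the blocks of some admissible partition. Let $\mathcal B_{K,M}$ be the set of $K\times M$ tables, and put
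$$h(K,M)=\log|\mathcal B_{K,M}|.$$
Then $\log2\le h(K,M)\le KM\log 2$. For a closed class, repetition shows that $h$ is nondecreasing in each argument, and deletion shows that it is subadditive in each argument.

For $0<b\le\infty$, let $\Theta(\mathcal C,b)$ consist of the arrays that are constant on the blocks of a partition in $\mathcal C_{N,T}$ and satisfy $\|\beta_{it}-\beta_{i't'}\|\le b$ for all pairs of cells. We use the loss
$$\mathcal L(\widehat\beta,\beta)=\frac1{NT}\sum_{i,t}\{x_{it}^\top(\widehat\beta_{it}-\beta_{it})\}^2 .$$
The rate to be established is
$$\psi=\max_{K\le N,\;M\le T}\ \min\Big\{\frac{b^2}{KM},\frac{\sigma^2}{NT}\Big\}\,h(K,M).\tag{2}$$
We write $\theta=b^2/\sigma^2$ for the signal-to-noise ratio. If $\theta\ge1$, then $\psi=\sigma^2h(N,T)/(NT)$.

## 3 The Estimation Procedure

The procedure has two stages. The first builds short lists of approximate tables without using the data. The second selects among them by penalized least squares.

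### 3.1 Compression of tables

Let $\mathcal F$ be a nonempty family of binary $N\times T$ matrices. Let $Q=2^q$ for an integer $0\le q\le\lfloor\log_2N\rfloor+\lfloor\log_2T\rfloor$. List all pairs of powers of two $(K_s,M_s)$, $s\in[S]$, with $K_s\le N$, $M_s\le T$ and $K_sM_s=Q$, in such an order that $M_{s+1}=2M_s$. Then $1\le S\le2\ell$. Since the list cannot be extended,
$$M_1=1\ \text{ or }\ 2K_1>N,\qquad\text{and}\qquad K_S=1\ \text{ or }\ 2M_S>T.\tag{3}$$

We first define an imputation step. Fix sequences of *anchor* rows $I=(i_1,\dots,i_{K-1})$ and columns $J=(t_1,\dots,t_{M-1})$, which may be empty or contain repetitions. Given $X\in[0,1]^{N\times T}$ and a cell $(i,t)$, set $i_K=i$, $t_M=t$, and
$$v=(X_{i_kt_m})_{k\le K,\,m\le M},\qquad \mathcal G=\{(Z_{i_kt_m})_{k\le K,\,m\le M}:Z\in\mathcal F\}.$$
For a probability vector $w$ on $\mathcal G$, write $\bar g(w)=\sum_{g\in\mathcal G}w_g\,g$. For a position $u\in[K]\times[M]$, define
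$$w^u=\operatorname*{argmin}_w\Big\{\frac12\sum_{u'\ne u}\big(v_{u'}-\bar g_{u'}(w)\big)^2+\tau\sum_gw_g\log w_g\Big\},\qquad F_u=\bar g_u(w^u),\tag{4}$$
with $\tau=\sqrt S$. Thus $F_u$ does not use $v_u$. Let $r$ round to the grid $\{0,1/S,\dots,1\}$, downwards on $[0,1/2]$ and upwards on $(1/2,1]$. The imputed matrix $\Gamma_{I,J}X$ has entry $r(F_{(K,M)})$ in cell $(i,t)$.

One imputation step reads entire rows and columns, which is too costly for our purpose. We therefore sweep through all the shapes. Draw sequences $I_s,J_s$ of lengths $K_s-1,M_s-1$, with all indices independent and uniform. For $Z\in\mathcal F$, put
$$X^{(0)}=Z,\qquad X^{(s)}=\Gamma_{I_s,J_s}X^{(s-1)},\quad s\in[S].\tag{5}$$
We will show that $X^{(S)}$ can be reconstructed from at most $2Q(S+1)$ recorded entries. The entries recorded at step $s$ are those of $X^{(s-1)}$ rather than $Z$. Each step therefore acts on a single matrix whose errors are independent of the new anchors.

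### 3.2 Selection

For each power of two $Q\le NT$, let $\mathcal N_Q$ be the list of outputs of (5) provided by Theorem 1 below, with $\mathcal F=\mathcal B_{N,T}$ and
$$H=H(Q)=\max\{h(K,M):K\le N,\ M\le T,\ KM\le Q\}.$$
Put $k_0=\lceil\log_2(NT)\rceil+1$. Let $\mathbb M_Q$ be the collection of linear spaces
$$\Big\{\beta:\ \beta_{it,p}=a_p+a_0\sum_{k=1}^{k_0}2^{-k}X^{p,k}_{it}\ \text{ for all } i,t,p,\quad a_0,\dots,a_P\in\mathbb R\Big\},$$
indexed by the choices of $X^{p,k}\in\mathcal N_Q$ for $p\in[P]$ and $k\in[k_0]$. Let $\mathbb M_0$ contain, for each partition in $\mathcal C_{N,T}$, the space of arrays that are constant on its blocks.

A space $\mathcal V$ in one of these collections $\mathbb M$ receives the penalty
$$\operatorname{pen}(\mathcal V)=\sigma^2\big[1+\dim\mathcal V+\log\{(k_0+1)|\mathbb M|\}\big].$$
The estimator $\widehat\beta$ minimizes
$$\sum_{i,t}(y_{it}-x_{it}^\top\beta_{it})^2+64\operatorname{pen}(\mathcal V)\tag{6}$$
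over all $\mathcal V$ and $\beta\in\mathcal V$. It uses $\mathcal C$ and $\sigma$, but does not require $b$.

## 4 Minimax Properties

### 4.1 Preliminary

The covering theorem requires no closure assumption.

**THEOREM 1.** *Let $\mathcal F\subseteq\{0,1\}^{N\times T}$ be nonempty, $1\le Q\le NT$ and $H\ge\log2$. Suppose that $\mathcal F$ has at most $e^H$ distinct restrictions to each rectangle with at most $Q$ cells. Then there is a set $\mathcal N_Q\subseteq[0,1]^{N\times T}$ such that*
$$\log|\mathcal N_Q|\le C\ell^{11/2}H,\qquad \max_{Z\in\mathcal F}\min_{X\in\mathcal N_Q}\frac{\|X-Z\|_F^2}{NT}\le C\ell^{3/2}\frac HQ,$$
*where $C$ is an absolute constant.*

### 4.2 The minimax rate

We impose the following conditions.

**(C1)** The errors satisfy $E\exp(\sum_{i,t}v_{it}\epsilon_{it})\le\exp(\sigma^2\|v\|_F^2/2)$ for all $v\in\mathbb R^{N\times T}$.

**(C2)** The regressors are nonrandom, have first component 1, and satisfy $\|x_{it}\|\le c_x$.

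**(C3)** The class $\mathcal C$ is closed, and $\sigma/\sqrt{NT}\le b\le\infty$.

**REMARK 1.** Condition (C1) includes independent $N(0,\sigma^2)$ errors, which we call Gaussian errors. Condition (C2) involves no eigenvalue restriction. The bound on $b$ in (C3) excludes only heterogeneity smaller than the standard error of the grand mean.

**THEOREM 2.** *Suppose that (C2) and (C3) hold.*

*(i) (Lower bound) With Gaussian errors, every estimator $\widetilde\beta$ satisfies*
$$\sup_{\beta\in\Theta(\mathcal C,b)}E\,\mathcal L(\widetilde\beta,\beta)\ge c\,\ell^{-3}\psi,$$
*where $c$ is an absolute constant.*

*(ii) (Upper bound) Under (C1), the estimator (6) satisfies*
$$\sup_{\beta\in\Theta(\mathcal C,b)}E\,\mathcal L(\widehat\beta,\beta)\le C\ell^{7}\psi,$$
*where $C$ depends only on $P$ and $c_x$. If $b\ge\sigma$, then $\ell^7$ can be replaced by $\ell$.*

Theorem 2 holds for all $N$ and $T$. Two closed classes with the same counts have the same minimax rate, up to logarithms, however different their blocks look. The prior in the lower bound uses only two intercept values, with groups of nearly equal size and cohorts of nearly equal length.

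**REMARK 2.** The logarithmic factors cannot all be removed. Take $N=P=1$, $b=\infty$ and at most one structural break. Then $\psi=\sigma^2\log(2T)/T$, whereas the minimax risk has order $\sigma^2\log\log(16T)/T$ (Gao, Han and Zhang, 2020, Theorem 4.1).

With random regressors, the same rate governs the coefficients themselves.

**COROLLARY 1.** *Assume (C1) and (C3). Let the $x_{it}$ be i.i.d. and independent of the errors, with first component 1, $\|x_{it}\|\le c_x$, and known nonsingular $\Sigma=Ex_{it}x_{it}^\top$. Restrict $\Theta(\mathcal C,b)$ to arrays with $\max_{i,t}\|\beta_{it}\|\le\sigma$, and use the loss $(NT)^{-1}\sum_{i,t}\|\widetilde\beta_{it}-\beta_{it}\|^2$. Then the minimax risk is at most $C\ell^7\psi$. With Gaussian errors it is at least $c\ell^{-3}\psi$. The constants depend only on $P,c_x,\Sigma$.*

### 4.3 Large and separated blocks

Wang et al. (2021) require every block to contain many more than $(NT)^{3/4}$ cells, and distinct coefficient vectors to be separated. The next theorem shows that, once the rate exceeds the cost of classifying rows and columns, such assumptions do not help.

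Let $\mathcal B^*$ be the set of tables in $\mathcal B_{N,T}$ with at least $NT/49$ zeros and at least $NT/49$ ones.

**THEOREM 3.** *Assume (C2), (C3), Gaussian errors, $N,T\ge4$, $b\le\sigma$ and*
$$\psi\ge27\sigma^2(1/N+1/T).\tag{7}$$
*Let $\beta_{it}=bZ_{it}e_1$, with $b$ known. Then $\mathcal B^*$ is nonempty and*
$$\frac{c\,\psi}{b^2\ell^{3}}\le\inf_{\widehat Z}\sup_{Z\in\mathcal B^*}E\,\frac{\#\{(i,t):\widehat Z_{it}\ne Z_{it}\}}{NT}\le\frac{C\ell^7\psi}{b^2},$$
*where $c$ is absolute and $C$ depends only on $P$ and $c_x$.*

**REMARK 3.** Condition (7) cannot simply be dropped. For two time-invariant groups and $b=\sigma$, we have $\psi=\sigma^2\log 2/T$, but thresholding each individual's mean gives an error probability exponentially small in $T$.

## 5 Examples

**Example 1 (Unrestricted blocks).** Suppose the class contains all two-block partitions, as the model of Wang et al. (2021) does. Then $h(K,M)=KM\log2$ and $\psi=\min(b^2,\sigma^2)\log 2$. Up to logarithms, no estimator improves on the better of pooling all cells and pooling none. In contrast, the two-block oracle has risk $O(\sigma^2/(NT))$.

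**Example 2 (Group-specific cohorts and breaks).** Let there be at most $G$ groups, where $2\le G\le N$, and let each group divide the periods into two cohorts of its own. The tables are the binary matrices with at most $G$ distinct rows, so $h(N,T)\le N\log G+GT\log2$. Every binary matrix of shape $N\times1$ or $G\times T$ is a table. Hence
$$\psi\approx\min\{b^2,\ \sigma^2(1/T+G/N)\}.$$
Suppose instead that each group divides time into at most $R\le T$ intervals, as in Okui and Wang (2021). Then $h(N,T)\le N\log G+GR\log(2T)$, and the shapes $N\times1$ and $G\times R$ give
$$\psi\approx\min\{b^2,\ \sigma^2(1/T+GR/(NT))\}.$$
Both rates agree with the usual counting principle.

**Example 3 (Polynomial growth).** Fix $d_1,d_2>1$ and $A\ge2$. Consider the partitions into at most two blocks whose indicator matrices have the following properties for every $m\ge1$:

- on any $m$ periods, there are at most $Am^{d_1}$ distinct rows (groups);
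- on any $m$ individuals, there are at most $Am^{d_2}$ distinct columns (cohorts).

This class is closed. For suitable constants, it allows each individual to switch between two regimes a bounded number of times at dates of its own.

**COROLLARY 2.** *In Example 3, let $A$ be at least a constant $A_0(d_1,d_2)$. Assume (C2), Gaussian errors and $1/\min(N,T)\le\theta\le1$. Then the minimax risk under $\mathcal L$ is*
$$\approx\ b^2\Big[\min\big\{(\theta N)^{-1/d_1},\ (\theta T)^{-1/d_2},\ (\theta NT)^{-1/(d_1+d_2)}\big\}+\frac1{\theta\min(N,T)}\Big],$$
*with constants depending only on $A,d_1,d_2,P,c_x$.*

The three terms in the minimum can be read as the errors from pooling similar individuals, pooling similar periods, and pooling both. For instance, take $N=T=n$, $d_1=d_2=2$ and $\theta=n^{-1/2}$. The usual counting bound $\sigma^2h(n,n)/n^2$ is at least of order $b^2$, so it promises nothing beyond the pooled regression. The minimax rate is $b^2n^{-3/8}$, up to logarithms, and it comes from tables with about $n^{3/4}$ groups and $n^{3/4}$ cohorts.

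## 6 Conclusion

For every closed class of block structures, the minimax prediction risk under (C1)–(C3) is determined up to logarithms by the numbers of group-cohort tables. This gives a benchmark against which any procedure for such a class can be compared. We have not optimized the logarithmic factors, and our results do not cover confidence intervals for the block coefficients. The estimator uses exhaustive search. It remains open for which classes the rate (2) can be attained in polynomial time.

## Appendix

### Proof of Theorem 1

We begin with a deterministic property of (4). Its proof uses the stability of regularized estimators, in the manner of Bousquet and Elisseeff (2002). The leave-one-out inequalities of Qian and Xu (2026) and Gao and Qian (2026) compare predictions with the input $v$. We need instead to control their distance to every member of $\mathcal G$, with a factor close to one, so that the bound can be iterated.

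**LEMMA 1.** *If $|\mathcal G|\le e^H$ and $\tau>0$, the array $F=(F_u)$ in (4) satisfies, for every $z\in\mathcal G$,*
$$\|F-z\|^2\le\Big(1+\frac1{16\tau^2}\Big)\big(\|v-z\|^2+2\tau H\big).$$

*Proof.* We treat arrays as vectors. Let $w$ minimize the criterion in (4) with no position omitted, and put $p=\bar g(w)$. The entropy term makes all these minimizers unique and strictly positive. The first-order condition is
$$\tau\log w_g=\langle v-p,g\rangle+\text{const}.\tag{A.1}$$
Consequently,
$$\langle v-p,z-p\rangle=\tau\Big(\log w_z-\sum_gw_g\log w_g\Big)\le\tau H,$$
and so
$$\|p-z\|^2+\|v-p\|^2\le\|v-z\|^2+2\tau H.\tag{A.2}$$

Fix $u$, and write $w'=w^u$ and $p'=\bar g(w')$. Subtract the first-order condition for $w'$ from (A.1), multiply by $w_g-w'_g$, and sum over $g$. This gives
$$\tau\sum_g(w_g-w_g')\log\frac{w_g}{w'_g}=(v_u-p_u)(p_u-p'_u)-\sum_{u'\ne u}(p_{u'}-p'_{u'})^2 .$$
By Pinsker's inequality in both directions, the left side is at least $4\tau(p_u-p'_u)^2$. Since $p'_u=F_u$, we obtain $|F_u-p_u|\le|v_u-p_u|/(4\tau)$. Therefore
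$$\|F-z\|\le\|p-z\|+\|v-p\|/(4\tau).$$
The Cauchy–Schwarz inequality and (A.2) finish the proof. ∎

Decreasing $Q$ by a factor of at most 4, we may assume that it has the form required in Section 3.1. Fix $Z\in\mathcal F$ and run (5).

**The first step: accuracy.** We use the leave-one-out symmetry of Haussler et al. (1994). Condition on $X^{(s-1)}$, and append an independent uniform row index and column index to $I_s$ and $J_s$. The resulting $K_s$ row indices are i.i.d., as are the $M_s$ column indices. Their distinct values form a rectangle with at most $Q$ cells, so $|\mathcal G|\le e^H$.

Let $z$ be the array read from $Z$ at these indices. Construction (4) commutes with permutations of the row positions and of the column positions. Hence $E(F_u-z_u)^2$ is the same at all $Q$ positions. Also,
$$E\|v-z\|^2=Q\,\|X^{(s-1)}-Z\|_F^2/(NT).$$

Rounding moves a number by at most $1/S$. It moves $F_u$ away from $z_u$ only if $|F_u-z_u|\ge1/2$. Thus $|r(F_u)-z_u|\le(1+2/S)|F_u-z_u|$.

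Now remove the conditioning and put $\delta_s=E\|X^{(s)}-Z\|_F^2/(NT)$. Lemma 1 yields
$$\delta_s\le\Big(1+\frac2S\Big)^2\Big(1+\frac1{16S}\Big)\Big(\delta_{s-1}+\frac{2\sqrt S H}Q\Big)\le e^{5/S}\Big(\delta_{s-1}+\frac{2\sqrt SH}Q\Big).$$
Since $\delta_0=0$,
$$\max_{s\le S}\delta_s\le\delta:=2e^5S^{3/2}H/Q.\tag{A.3}$$

**The second step: reconstruction.** Set $J_{S+1}=(1,\dots,T)$. Define the *record* to consist of

- the entries of $Z$ on $[N]\times J_1$;
- for each $s\in[S]$, the entries of $X^{(s-1)}$ on $I_s\times J_{s+1}$.

Given the anchors, the record determines $X^{(S)}$. Indeed, suppose that $X^{(s-1)}$ is known on $[N]\times J_s$, as it is for $s=1$. For $t\in J_{s+1}$ and any $i$, computing $X^{(s)}_{it}$ requires only entries of $X^{(s-1)}$ on $[N]\times J_s$ and on $I_s\times\{t\}$. All of these are available. So $X^{(s)}$ is known on $[N]\times J_{s+1}$, and the claim follows by induction.

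By (3) and $M_{s+1}=2M_s$, each of the $S+1$ recorded arrays is either empty or can be split into at most two rectangular arrays with at most $Q$ positions each. For fixed anchors, the values of members of $\mathcal F$ at all recorded positions therefore have at most $e^{2H(S+1)}$ possibilities.

**The third step: counting records.** Let $D$ be the number of recorded positions at which the recorded value differs from the entry of $Z$. Each such difference is at least $1/S$. Moreover, $(I_s,J_{s+1})$ is independent of $X^{(s-1)}$. Hence (A.3) gives
$$ED\le\sum_{s=1}^S S^2\cdot2Q\,\delta_{s-1}\le2S^3Q\delta .$$
Call a draw of all anchors *good for $Z$* if
$$D\le D_0:=8S^3Q\delta\qquad\text{and}\qquad\|X^{(S)}-Z\|_F^2\le4\delta NT.$$
By Markov's inequality, a draw is good for $Z$ with probability at least $1/2$.

We reduce the number of draws as in Newman (1991). Take $NT+1$ independent draws. The probability that some $Z\in\mathcal F$ has no good draw is at most $2^{NT}2^{-NT-1}<1$. Fix draws for which every $Z$ has a good one. Let $\mathcal N_Q$ consist of the outputs $X^{(S)}$ over all pairs of a matrix $Z\in\mathcal F$ and one of these draws that is good for it. The required approximation bound holds with radius $4\delta$.

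An output is specified by the draw, the values of $Z$ at the recorded positions, and at most $D_0$ corrections. Each correction specifies one of at most $2Q(S+1)$ positions and one of $S+1$ values. Thus
$$\log|\mathcal N_Q|\le\log(NT+1)+2H(S+1)+D_0\log\{1+2Q(S+1)^2\}.$$
Since $D_0=16e^5S^{9/2}H$, $S\le2\ell$ and $H\ge\log2$, this is at most $C\ell^{11/2}H$. ∎

### Proof of Theorem 2(i)

For a random binary matrix $Z$ and a nonempty rectangle $I\times J$, define
$$\Lambda(I,J)=\sum_{u\in I\times J}E\min(\pi_u,1-\pi_u),\qquad \pi_u=\Pr\big(Z_u=1\mid Z_{(I\times J)\setminus\{u\}}\big).$$
This is the smallest expected number of errors when each entry of the rectangle is predicted from its other entries.

**LEMMA 2.** *Let $Z$ be uniform on a nonempty family $\mathcal F\subseteq\{0,1\}^{K\times M}$, where $K\le N$ and $M\le T$. Then*
$$\log|\mathcal F|\le1+\ell^3\max_{I,J}\Lambda(I,J).$$

*Proof.* Write $\Lambda^*$ for the maximum. Order the rows and the columns uniformly at random, independently of each other and of $Z$. Predict the entry with ranks $(k,m)$ by the Bayes rule from the other entries of the rectangle formed by the first $k$ rows and first $m$ columns. Break ties in favor of zero.

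Conditionally on that rectangle, the target is a uniform cell in it. Its error probability is thus at most $\Lambda^*/(km)$. Summing over $k$ and $m$, we can fix the two orders so that the set $\mathcal E(Z)$ of mispredicted cells satisfies
$$E|\mathcal E(Z)|\le\Lambda^*(1+\log K)(1+\log M)\le\ell^2\Lambda^*.$$
The set $\mathcal E(Z)$ determines $Z$, because the entries can be reconstructed in lexicographic order of their ranks. With $n=KM$, Jensen's inequality now gives
$$|\mathcal F|\,n^{-E|\mathcal E(Z)|}\le\sum_{Z\in\mathcal F}n^{-|\mathcal E(Z)|}\le(1+1/n)^n\le e.$$
Taking logarithms proves the lemma. ∎

**LEMMA 3.** *Let $y_{it}=aZ_{f_1(i),f_2(t)}+\epsilon_{it}$, with fixed maps $f_1,f_2$ and Gaussian errors independent of $Z$. Suppose that every entry of $Z$ that is used and lies outside $I\times J$ is nonrandom. Suppose also that each $u\in I\times J$ is copied into $n_u$ cells, where $n_0\le n_u\le4\sigma^2/a^2$. Then any estimator of the labels $Z_{f_1(i),f_2(t)}$ makes at least $0.3\,n_0\Lambda(I,J)$ errors in expectation.*

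*Proof.* To estimate a copy of $Z_u$, give the estimator all other entries on $I\times J$. The observations that are not copies of $u$ then carry no further information. Let $\varphi_0,\varphi_1$ be the densities of the $n_u$ remaining observations under $Z_u=0$ and $Z_u=1$. The conditional error probability is at least
$$\int\min\{\pi_u\varphi_1,(1-\pi_u)\varphi_0\}\ge\min(\pi_u,1-\pi_u)\cdot2\Phi\Big(-\frac{a\sqrt{n_u}}{2\sigma}\Big),$$
where $\Phi$ is the standard normal distribution function. The last factor is at least $2\Phi(-1)>0.3$. Take expectations and sum over the copies of all $u$. ∎

Let $(K,M)$ attain the maximum in (2), and let $Z$ be uniform on $\mathcal B_{K,M}$. This set is closed under exchanging zeros and ones, so $\Lambda(\{1\},\{1\})=1/2$. Lemma 2 therefore gives a rectangle with
$$\Lambda(I,J)\ge h(K,M)/(3\ell^3).$$

Put $k=|I|$ and $m=|J|$. Choose nondecreasing surjections $f_1:[N]\to I$ and $f_2:[T]\to J$ whose fibers are as equal in size as possible. Each cell of $I\times J$ then has between $NT/(4km)$ and $4NT/(km)$ copies. Set
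$$a^2=\min\{b^2,\ \sigma^2km/(NT)\},\qquad\beta_{it}=aZ_{f_1(i),f_2(t)}e_1.$$
Closure gives $\beta\in\Theta(\mathcal C,b)$, and (C2) gives $x_{it}^\top\beta_{it}=aZ_{f_1(i),f_2(t)}$.

Threshold $x_{it}^\top\widetilde\beta_{it}$ at $a/2$. Each wrong label entails a squared error of at least $a^2/4$. By Lemma 3, the Bayes risk is at least
$$\frac{0.3\,a^2}{16\,km}\Lambda(I,J)\ge c\min\Big\{\frac{b^2}{KM},\frac{\sigma^2}{NT}\Big\}\frac{h(K,M)}{\ell^3}=c\,\ell^{-3}\psi.\qquad∎$$

### Proof of Theorem 2(ii)

We first prove a model selection bound of the standard type (Birgé and Massart, 2001). For every candidate space $\mathcal V_0$ and every $\beta'\in\mathcal V_0$,
$$E\,\mathcal L(\widehat\beta,\beta)\le3\mathcal L(\beta',\beta)+192\operatorname{pen}(\mathcal V_0)/(NT).\tag{A.4}$$

Let $\nu,\nu',\widehat\nu\in\mathbb R^{NT}$ be the regression means given by $\beta,\beta',\widehat\beta$. For each $\mathcal V$, let $\xi_{\mathcal V}$ be the norm of the projection of $\epsilon$ on the span of $\nu'$ and the means given by $\mathcal V$. The unit sphere of this span has a $1/2$-net with at most $5^{1+\dim\mathcal V}$ points. Thus (C1) implies
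$$\Pr(\xi_{\mathcal V}^2>8\sigma^2s)\le5^{1+\dim\mathcal V}e^{-s},\qquad s>0.$$
Put $\zeta=\max_{\mathcal V}\{\xi_{\mathcal V}^2-16\operatorname{pen}(\mathcal V)\}_+$. There are at most $k_0+1$ collections, so a union bound gives $\Pr(\zeta>8\sigma^2s)\le e^{-s}$. Hence $E\zeta\le8\sigma^2$.

If $\widehat{\mathcal V}$ is the selected space, (6) gives
$$\|\widehat\nu-\nu\|^2+64\operatorname{pen}(\widehat{\mathcal V})\le\|\nu'-\nu\|^2+64\operatorname{pen}(\mathcal V_0)+2\xi_{\widehat{\mathcal V}}\|\widehat\nu-\nu'\|.$$
The last term is at most $4\xi_{\widehat{\mathcal V}}^2+\frac12\|\widehat\nu-\nu\|^2+\frac12\|\nu'-\nu\|^2$. Therefore
$$\|\widehat\nu-\nu\|^2\le3\|\nu'-\nu\|^2+128\operatorname{pen}(\mathcal V_0)+8\zeta.$$
Since $\operatorname{pen}(\mathcal V_0)\ge\sigma^2$, this proves (A.4).

**The case $b\ge\sigma$.** A partition with $L$ blocks generates $2^L$ tables, so $L\le h(N,T)/\log2$. Numbering the blocks in binary shows that the partition is determined by $k_0$ tables, so $\log|\mathbb M_0|\le k_0h(N,T)$. Apply (A.4) with the true partition and $\beta'=\beta$. The risk is at most $C\ell\sigma^2h(N,T)/(NT)=C\ell\psi$.

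**The case $b<\sigma$.** By (C3), there is a power of two $Q\ge1$ with $\theta NT/2<Q\le\theta NT$. By closure, $\mathcal B_{N,T}$ satisfies the hypothesis of Theorem 1 with $H=H(Q)$. For $KM\le Q$, the minimum in (2) equals $\sigma^2/(NT)$. Hence
$$\sigma^2H/(NT)\le\psi,\qquad b^2H/Q\le2\psi.\tag{A.5}$$

Each coordinate of $\beta$ has range at most $b$. Expanding its block values in binary gives
$$\beta_{it,p}=a_p+b\sum_{k\ge1}2^{-k}Z^{p,k}_{it},\qquad Z^{p,k}\in\mathcal B_{N,T}.$$
Form $\beta'$ by dropping the terms with $k>k_0$ and replacing each remaining $Z^{p,k}$ by a nearest member of $\mathcal N_Q$. Then $\beta'$ belongs to some $\mathcal V_0\in\mathbb M_Q$. Theorem 1 and the triangle inequality give
$$\mathcal L(\beta',\beta)\le c_x^2Pb^2\big\{(C\ell^{3/2}H/Q)^{1/2}+2^{-k_0}\big\}^2\le C\ell^{3/2}b^2H/Q.$$
Also, $\log|\mathbb M_Q|\le Pk_0\log|\mathcal N_Q|$, so $\operatorname{pen}(\mathcal V_0)\le C\sigma^2\ell^{13/2}H$. The result follows from (A.4) and (A.5). ∎

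### Proof of Corollary 1

The prior in the proof of Theorem 2(i) does not depend on the regressors and satisfies $\|\beta_{it}\|\le a\le\sigma$. The loss $\mathcal L$ is at most $c_x^2$ times the coefficient loss. Conditioning on the regressors gives the lower bound.

For the upper bound, write
$$\Sigma^{-1}x_{it}y_{it}=\beta_{it}+(\Sigma^{-1}x_{it}x_{it}^\top-I_P)\beta_{it}+\Sigma^{-1}x_{it}\epsilon_{it}.$$
The middle terms are independent, centered and bounded by $C\sigma$. Apply (C1) conditionally on the regressors, and then Hoeffding's lemma. Each coordinate of the total noise satisfies (C1) with scale $C_1\sigma$, for a constant $C_1\ge1$.

Each coordinate of $\Sigma^{-1}x_{it}y_{it}$ therefore follows an intercept-only model. Apply Theorem 2(ii) with $(b,\sigma)$ replaced by $(C_1b,C_1\sigma)$, which multiplies $\psi$ by $C_1^2$, and sum over the $P$ coordinates. ∎

### Proof of Theorem 3

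The upper bound follows from Theorem 2(ii) by thresholding $x_{it}^\top\widehat\beta_{it}$ at $b/2$.

For the lower bound, let $(K^*,M^*)$ attain the maximum in (2). Put $K=\lceil K^*/3\rceil\le N/2$ and $M=\lceil M^*/3\rceil\le T/2$. Write $h=h(K,M)$ and $\omega=\min\{b^2/(KM),\sigma^2/(NT)\}$. Monotonicity and subadditivity give $\omega h\ge\psi/9$. Condition (7) gives $\omega(K+M)\le\psi/54$. Hence $h\ge6(K+M)$.

**The first step: fixing a zero and a one.** At least $e^h/2$ tables in $\mathcal B_{K,M}$ are nonconstant. In each, choose a cell $u_0$ containing 0 and a cell $u_1$ containing 1. Classify the tables by $(u_0,u_1)$ and by their entries in the rows and columns through these two cells. There are at most $(KM)^22^{2(K+M)}$ types. Using $\log s\le s/e$ and $K+M\ge2$, the largest type $\mathcal F$ satisfies
$$\log|\mathcal F|-1\ge h-3(K+M)\ge h/2.$$

Let $I_0,J_0$ be its fixed rows and columns, so that $|I_0|,|J_0|\le2$. Members of $\mathcal F$ are determined by their entries outside these rows and columns. Let $Z$ be uniform on $\mathcal F$, and apply Lemma 2 to those entries. We obtain $I$ disjoint from $I_0$ and $J$ disjoint from $J_0$ with
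$$\Lambda(I,J)\ge h/(2\ell^3).$$

**The second step: repetition.** Put $k=|I|$, $m=|J|$, and
$$n_1=\Big\lfloor\min\Big\{\frac N{2k},\frac1\theta\Big\}\Big\rfloor,\qquad n_2=\Big\lfloor\min\Big\{\frac T{2m},\frac1{\theta n_1}\Big\}\Big\rfloor.$$
Both integers are positive. Since $\lfloor s\rfloor\ge s/2$ for $s\ge1$,
$$\frac1{16}\min\Big\{\frac{NT}{km},\frac1\theta\Big\}\le n_1n_2\le\frac1\theta.$$

Keep the rows in $I\cup I_0$ in their original order, and repeat each row of $I$ exactly $n_1$ times. Divide the remaining individuals, of whom there are at least $N/2$, as evenly as possible among the rows of $I_0$. Treat the columns in the same way, using $n_2$.

Each of $u_0,u_1$ now has at least $\lfloor N/4\rfloor\lfloor T/4\rfloor\ge NT/49$ copies. By closure, the resulting matrix lies in $\mathcal B^*$. Lemma 3 applies with $a=b$ and $n_0=n_1n_2$. The expected fraction of errors is at least
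$$\frac{0.3\,n_1n_2}{NT}\Lambda(I,J)\ge\frac{c\,\omega h}{b^2\ell^3}\ge\frac{c\,\psi}{b^2\ell^3}.\qquad∎$$

### Proof of Corollary 2

Put $\eta=\min(K^{-1/d_1},M^{-1/d_2})$ and $\bar h(K,M)=K+M+KM\eta$. We first show that, for $K\le N$ and $M\le T$,
$$c\,\bar h(K,M)\le h(K,M)\le C\ell\,\bar h(K,M).\tag{A.6}$$

**The upper count.** We follow the argument of Chazelle and Welzl (1989), used for counting by Alon et al. (2016). The packing lemma (Haussler, 1995; Matoušek, 1999, Lemma 5.14) states the following. Suppose a set of binary vectors of length $M$ has at most $Am^d$ restrictions to any $m$ coordinates, for all $m$, where $d>1$. If its members differ pairwise in more than $\Delta$ coordinates, for an integer $1\le\Delta\le M$, then it has at most $C(A,d)(M/\Delta)^d$ members.

Thus, among any $k\ge2$ rows of a table, two differ in at most $1+CMk^{-1/d_1}$ places. Record their indices and these places, delete one of the two rows, and repeat. Record the last row in full. This encoding gives
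$$h(K,M)\le M\log2+2K\log K+(K+CMK^{1-1/d_1})\log(M+1).$$
Together with the same argument for columns, it proves the upper bound in (A.6).

**The lower count.** Let $W$ be a $K\times M$ matrix of independent Bernoulli$(\eta)$ entries, and put $j=\lfloor d_1\rfloor+1$. Call a row *heavy* for a set of columns if it has at least $j$ ones there. We claim that, for a large constant $B=B(d_1,d_2)$, with probability at least $7/8$ every set of $m$ columns has at most $Bm^{d_1}$ heavy rows, for all $m$.

If $m\eta\ge1$, this is automatic, since $K\le\eta^{-d_1}\le m^{d_1}$. Otherwise, the number of heavy rows for a given set is binomial with mean at most
$$K(m\eta)^j\le m^{d_1}(m\eta)^{j-d_1}.$$
There are at most $M^m\le m^{d_2m}(m\eta)^{-d_2m}$ sets of $m$ columns. If $B\ge e$ and $B(j-d_1)\ge d_2$, the Chernoff bound shows that some such set fails with probability at most
$$m^{d_2m}(m\eta)^{-d_2m}\Big\{\frac eB(m\eta)^{j-d_1}\Big\}^{Bm^{d_1}}\le m^{d_2m}(e/B)^{Bm^{d_1}}.$$
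Since $m\log m\le m^{d_1}/(d_1-1)$, the sum over $m\ge1$ is below $1/8$ for large $B$. This proves the claim. The same argument applies with rows and columns exchanged.

A binomial variable is at least the integer part of its mean with probability at least $1/2$. So some $W$ has both properties and at least $\lfloor KM\eta\rfloor$ ones.

Consider any binary matrix that is entrywise at most $W$. On $m$ columns, the rows that are not heavy in $W$ give at most $(m+1)^{j-1}\le2^{d_1}m^{d_1}$ patterns, and the heavy rows give at most $Bm^{d_1}$. The analogous bound holds for columns. All these matrices are therefore tables when $A\ge A_0:=B+2^{\max(d_1,d_2)}$. This gives $h(K,M)\ge\lfloor KM\eta\rfloor\log2$. Matrices with constant rows or constant columns give $h(K,M)\ge\max(K,M)\log2$. Hence (A.6) holds.

**Evaluation of the rate.** By (2) and (A.6),
$$\psi\approx b^2\max_{K\le N,\,M\le T}\frac{\bar h(K,M)}{\max(KM,\theta NT)}.$$
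Allowing real $K,M\ge1$ changes this maximum by a factor of at most 4. In each argument, $\bar h$ is nondecreasing and $\bar h/(KM)$ is nonincreasing. The real maximum is therefore attained on the curve $KM=\theta NT$, $\theta N\le K\le N$. On this curve, the ratio equals
$$\frac1K+\frac1M+\min(K^{-1/d_1},M^{-1/d_2}).$$
The largest value of $1/K+1/M$ has order $1/\{\theta\min(N,T)\}$. The last term is at least $s$ at some point of the curve if and only if
$$\max(\theta N,\ \theta NTs^{d_2})\le\min(N,\ s^{-d_1}).$$
The largest such $s$ is $\min\{(\theta N)^{-1/d_1},(\theta T)^{-1/d_2},(\theta NT)^{-1/(d_1+d_2)}\}$. Theorem 2 completes the proof. ∎
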